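# Diffusion sampling has no square-root speedup in the Lipschitz constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that sampling from a high-dimensional distribution with $L$-Lipschitz scores requires nearly $L$ score queries, even when the estimates are very accurate. For every $L^2$ score error $\varepsilon\in(0,1]$, any algorithm needs $L/\operatorname{polylog}(L/\varepsilon)$ queries once the dimension $d$ is quasi-polynomial in $L/\varepsilon$. For small $\varepsilon$, the previous lower bound was $\widetilde\Omega(\sqrt L)$. If the error is as small as $d^{-\beta}$, we show that the exponent of $L$ is still at least $\max\{2/3,\ 1-\beta/(2+2\beta)\}$. The exponent $2/3$ holds for parallel rounds as well. Thus the recent improvement from $d$ to $\sqrt d$ queries has no counterpart for the Lipschitz constant.

## 1 Introduction

Score-based generative models produce samples by repeatedly evaluating estimates of the scores of a noised data distribution. Their cost is the number of evaluations. Since the first general guarantees [CCL+23a], this number has been bounded in terms of two parameters: the dimension $d$ and the Lipschitz constant $L$ of the scores.

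Chen, Chewi, Lee, Li, Lu and Salim [CCL+23b] showed that a better sampler can improve such bounds polynomially. They combined the probability flow ODE with an underdamped Langevin corrector. At constant output accuracy, their algorithm makes $\widetilde O(L^2\sqrt d)$ queries to Lipschitz estimates with error $\widetilde O(1/\sqrt L)$. They asked whether higher-order solvers could do better, and whether a speedup is possible without smoothness.

The second question now has a complete answer. Without smoothness, the query complexity at score error $\varepsilon$ is $\widetilde\Theta(\sqrt d+d\varepsilon^2)$ [XP26, WZ26, CCC+26]. Coarse scores force $d$ queries, while accurate scores allow long steps along the probability flow and bring the count down to $\sqrt d$.

For smooth data, the corresponding question concerns $L$. Analyses of the reverse dynamics divide time into intervals of length $1/L$, because nearby trajectories can separate on that time scale. There are reasons to hope that $\sqrt L$ intervals would do. The known hard instances have $L=O(d)$, so padding them with Gaussian coordinates gives only the lower bound $\widetilde\Omega(\sqrt L+L\varepsilon^2)$. At the score accuracy used in [CCL+23b], this is $\widetilde\Omega(\sqrt L)$. Square-root speedups are also familiar from optimization. Can an algorithm with accurate scores sample in $\sqrt L\,d^{o(1)}$ queries?

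We show that it cannot. Unless the score error is polynomially small in $d$, even $L^{0.99}d^{o(1)}$ queries are not enough. Our hard distributions are products of factors of dimension at most $L$. Each factor alone can be sampled with $\widetilde O(\sqrt L)$ accurate queries. The difficulty is that a large product always contains a few factors in which several abrupt changes happen at almost the same time.

### 1.1 Our contributions

- We prove a nearly linear lower bound in $L$ for every score accuracy that is independent of the dimension.
- We prove a trade-off between the exponent of $L$ and the accuracy when the error is polynomially small in $d$.
- We prove a lower bound of $\widetilde\Omega(\min\{L^{2/3},\sqrt d\})$ parallel rounds, in which the accuracy enters only through logarithms. In particular, the $\sqrt d$ barrier already holds at $L=d^{3/4}$.

**Theorem 1 (Informal).** *Consider data with second moment $O(d)$ whose scores along the forward process are $L$-Lipschitz. Suppose the estimates have $L^2$ error at most $L^{-A}d^{-\beta}$, for fixed $A,\beta\ge0$. For each $\gamma>0$ there is a dimension $d=\operatorname{poly}(L)$ in which every sampler with total variation error at most $0.99$ needs*
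$$L^{\max\{\frac23,\ 1-\frac{\beta}{2+2\beta}\}-\gamma}$$
*queries. For $\beta=0$ this is $L^{1-\gamma}$, however large $A$ is.*

### 1.2 Related works

Upper bounds under Lipschitz assumptions were improved in [GCC24, JL24, ZHH+25, CCDR26]. Well-conditioned log-concave distributions can be sampled with $d^{o(1)}$ exact queries [OAI26], which makes it natural to study the exponent of $L$ separately from that of $d$.

The closest work is that of Xun and Price [XP26], who hide the noise level at which a random codebook becomes visible. Their result excludes bounds $\widetilde O(L^ad^b)$ with $a+b<1/2$. Theorem 3 below excludes all bounds with $\frac34a+b<\frac12$. The term $d\varepsilon^2$ is due to [WZ26, CCC+26]. From these three papers we take random codebooks, their critical windows, the addition of a uniform background, and the change of measure used to count heavy codewords. Their single-factor constructions cannot give our result, since they are matched by upper bounds.

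Kou and Wang [KW26] prove round lower bounds for diffusion sampling, following [KUW88, AGR24]. Our parallel bound uses their idea of making replies depend on consistency tests on earlier parts of the query. Our two gadgets are built from parity secret sharing and from Shamir's threshold scheme [Sha79]. Reed–Solomon codes also appear in lower bounds for masked diffusion [CCoL25].

## 2 Preliminaries

### 2.1 Score-based generative modeling

Let $q_\star$ be the data distribution on $\mathbb R^d$, and let $G$ denote an independent standard Gaussian vector. The Ornstein–Uhlenbeck forward process has marginals
$$q_u^\to=\operatorname{law}\bigl(e^{-u}X+\sqrt{1-e^{-2u}}\,G\bigr),\qquad X\sim q_\star,\quad u\ge0 .$$
A sampler accesses $q_\star$ only through estimates $s_u$ of the scores $\nabla\ln q^\to_u$.

### 2.2 Targets built on the hypercube

All our targets have the form $q_\star=\operatorname{law}(2Y+G)$, where $Y$ takes values in $\{\pm1\}^{d'}\times\{0\}^{d-d'}$. We index their noise levels by $t=4e^{-2u}\in(0,4]$ and write
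$$q_t=q_u^\to=\operatorname{law}(x),\qquad x=\sqrt t\,Y+G .$$
Since $\|Y\|$ is constant, the posterior of $Y$ is the prior tilted by $e^{\langle\theta,Y\rangle}$, where $\theta=\sqrt t\,x$. Differentiation gives
$$\nabla\ln q_t(x)=-x+\sqrt t\,\mathbb E[Y\mid x],\qquad \nabla^2\ln q_t(x)=-I+t\operatorname{Cov}(Y\mid x).\tag{1}$$

Suppose the coordinates of $Y$ split into independent groups of size at most $D$. Then the posterior covariance is block diagonal, and each block has trace at most $D$. Hence
$$\nabla\ln q_t\text{ is $4D$-Lipschitz for every }t,\qquad \mathbb E_{q_\star}\|\cdot\|^2\le5d.\tag{2}$$

## 3 Results

### 3.1 Assumptions

Let $d\ge3$, $L\ge2$ and $0<\varepsilon\le1$.

**Assumption 1 (second moment).** $\mathbb E_{q_\star}\|\cdot\|^2\le5d$.

**Assumption 2 (Lipschitz score).** For every $u\ge0$, the map $\nabla\ln q_u^\to$ is $L$-Lipschitz on all of $\mathbb R^d$.

**Assumption 3 (score error).** The estimates are Borel functions, fixed before the sampler runs, and $\mathbb E_{q^\to_u}\|s_u-\nabla\ln q_u^\to\|^2\le\varepsilon^2$ for every $u\ge0$.

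**Remark.** These are the assumptions of [CCL+23a], with the second moment normalized. The upper bound of [CCL+23b] also assumes that the *estimates* are $L$-Lipschitz. Our lower bounds do not cover that model, or the model in which the scores are promised to be exact.

### 3.2 Algorithms

A sampler is any randomized algorithm that adaptively chooses pairs $(u,x)$, receives $s_u(x)$, and outputs a point. It knows $d,L,\varepsilon$, and its computation is unrestricted. It *succeeds* if its output law is within total variation distance $0.99$ of $q_\star$ whenever Assumptions 1–3 hold.

Let $\mathsf Q(d,L,\varepsilon)$ be the least worst-case number of queries of a successful sampler. Let $\mathsf R(d,L,\varepsilon)$ be the least number of rounds when each round may contain $(d/\varepsilon)^{10}$ simultaneous queries. Clearly $\mathsf Q\ge\mathsf R$. Appending standard Gaussian coordinates with exact scores shows that $\mathsf Q$ is nondecreasing in $d$.

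### 3.3 Lower bounds

Throughout, $\ell=\ln(d/\varepsilon)$ and $C$ is a sufficiently large absolute constant.

**Theorem 2 (queries).** *For an integer $k\ge2$, put*
$$\Gamma=\min\Bigl\{(d/L^2)^{1/k},\ \sqrt L\,(\varepsilon/L)^{1/(k-1)}\Bigr\}.$$
*If $\Gamma\ge C\ell^3$, then*
$$\mathsf Q(d,L,\varepsilon)\ge\frac{\sqrt L\;\Gamma}{C\ell^5}.$$

The factor $\Gamma$ is the gain over the square-root bound. Increasing $k$ reduces the effect of accuracy and requires a larger dimension. In the next result, accuracy matters only through $\ell$.

**Theorem 3 (rounds).** *For all $d,L,\varepsilon$,*
$$\mathsf R(d,L,\varepsilon)\ge\left\lfloor\frac{\min\{L^{2/3},\sqrt d\}}{C\ell^4}\right\rfloor .$$

**Corollary 4.**

1. *If $\ln d\ge C\ln^2(L/\varepsilon)$, then $\mathsf Q(d,L,\varepsilon)\ge\bigl\lfloor L/(C\ln^{12}(L/\varepsilon))\bigr\rfloor$.*
2. *For all $A,\beta\ge0$ and $\gamma>0$ there is $a>0$ such that, for all large $L$ and $d=\lceil L^a\rceil$,*
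$$\mathsf Q(d,L,L^{-A}d^{-\beta})\ge L^{\max\{\frac23,\ 1-\frac\beta{2+2\beta}\}-\gamma}.$$

For example, error $d^{-1/4}$ suffices, up to logarithms, for the full speedup from $d$ to $\sqrt d$. At the same error, a bound of the form $L^ad^{o(1)}$ must have $a\ge0.9$.

## 4 Proof overview

**Critical windows.** Encode a bit by a random codeword in a block of $m$ coordinates. The bit becomes readable during a window of noise levels of width about $m^{-1/2}$, whose location is set by the rate of the code. We can therefore place about $\sqrt m$ independent gadgets in disjoint windows. Forcing one query in each window recovers the old bound. We need to force about $\sqrt m$ queries in each.

**Bits are rarely half readable.** Let $\phi$ be the posterior mean of the bit. Call the block *dark* if $|\phi|<\lambda$, *decoded* if $|\phi|$ is very close to one, and *grey* otherwise. At every noise level, the probability of being grey is at most $f\approx1/(\lambda\sqrt m)$. The estimate may be uninformative at points with many more grey blocks than this, since those points are atypical.

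**Hidden parities.** A sampler could still move many blocks directly from dark to decoded. To prevent this, take about $f^{-k}$ blocks, split them secretly into groups of size $k$, and fix the parity of the bits in each group. Any set containing a fraction $f$ of the blocks is likely to contain entire groups. If the sampler guesses those bits, it violates a parity, and its query is again atypical.

Each query therefore exposes only a fraction $O(kf)$ of the groups. Over all windows, about $\sqrt m/(kf)\approx\lambda m/k$ queries are needed. The groups are independent, so the Lipschitz constant is only $O(km)$.

**Why the score error is small.** The estimate must conceal a parity when all $k$ of its blocks are dark. That parity enters the density through the product of $k$ posterior means. A dark block contributes about $f\lambda^2$ to the second moment of $\phi$. Up to factors polynomial in $m$, the total squared error is thus about
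$$f^{-k}(f\lambda^2)^k=\lambda^{2k}.$$
The error decays exponentially in $k$, while the query bound loses only a factor polynomial in $k$.

**Arbitrarily accurate scores.** When $\varepsilon$ is a large negative power of $d$, these weak signals can no longer be concealed. For Theorem 3 we instead put about $\sqrt m$ blocks in one gadget and let them share about $\sqrt m$ secrets with increasing thresholds. The decoding times of the blocks are random, but the secrets become readable in a fixed order. With high probability, everything beyond the first unreadable secret has a negligible effect on the score. So a sampler learns one secret per round. This gives about $m$ rounds with Lipschitz constant about $m^{3/2}$.

## 5 Conclusion

Accurate scores reduce the cost of diffusion sampling from $d$ to $\sqrt d$, but they do not reduce it from $L$ to $\sqrt L$. Three questions remain.

- For errors $d^{-\beta}$ with $\beta>0$, is the optimal exponent of $L$ actually below one?
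- Is a square-root speedup possible with exact scores, or with $L$-Lipschitz estimates?
- Is $2/3$ the correct exponent for parallel rounds?

## Appendix A. Notation and overview

Put $\delta=e^{-20\ell}=(\varepsilon/d)^{20}$. The constants $C_1,C_2,C_3$ are fixed in this order, and the constant in the theorems is chosen last. In proofs, $C$ may change from line to line. The block length $m$ always satisfies $C\ell^4\le m\le d$, so both $m$ and $d$ are large.

This appendix records standard facts about codebooks. Appendices B and C construct the gadget for Theorem 2, and Appendix D constructs the gadget for Theorem 3. Appendix E completes the proofs.

For $c\in\{\pm1\}^m$, define
$$\iota(\theta,c)=\sum_{j=1}^m\ln(1+c_j\tanh\theta_j).$$
Let $\nu_t$ be the law of $\theta=tY+\sqrt tG$ when $Y$ is uniform on $\{\pm1\}^m$. The conditional law given $Y=c$ has density $e^{\iota(\theta,c)}$ with respect to $\nu_t$. For fixed $\theta$, the average of $e^{\iota(\theta,c)}$ over $c$ is one. Write $\iota_t$ for the random variable $\iota(tc+\sqrt tG,c)$, whose law does not depend on $c$.

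**Lemma 5 (critical window).** *Let $\tau\in[1,2]$, $M=\lceil e^{\mathbb E\iota_\tau}\rceil$ and $w=C_1\sqrt{\ell/m}\le1/4$. Then $M\ge e^{m/C}$, and:*

1. *For $t\in[1/2,4]$, $\iota_t$ lies in any given unit interval with probability at most $C/\sqrt m$.*
2. *For $t\le\tau-w$, we have $\iota_t-\ln M\le-100\sqrt{m\ell}$ with probability at least $1-\delta^2$.*
3. *For $\tau+w\le t\le4$, we have $\iota_t-\ln M\ge100\sqrt{m\ell}$ with probability at least $1-\delta^2$.*

**Proof.** The variable $\iota_t$ is a sum of $m$ independent copies of $\ln(1+\tanh(t+\sqrt tG_1))$. On $[1/2,4]$, their variances are bounded below and their third absolute moments are bounded above. The Berry–Esseen theorem gives part 1.

The mean $I(t)$ of one summand is the mutual information of the binary Gaussian channel. It is increasing, and $I'(t)=\frac12\operatorname{mmse}(t)$ by [GSV05]. Hence $I$ and $I'$ are bounded below by a positive constant on $[1/2,4]$. As a function of $G$, the variable $\iota_t$ is $4\sqrt m$-Lipschitz, so
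$$\mathbb P(|\iota_t-mI(t)|\ge v)\le2e^{-v^2/(32m)}.$$
Parts 2 and 3 follow when $C_1$ is large. ∎

We use $W=1+\lfloor1/(3w)\rfloor$ independent gadgets, with centers $\tau=1,\ 1+3w,\ 1+6w,\dots$. Thus
$$\frac{\sqrt m}{3C_1\sqrt\ell}\le W\le\sqrt m.\tag{3}$$
For a gadget with center $\tau$, call $t$ *early* if $t<\tau-w$, *late* if $t>\tau+w$, and *critical* otherwise. Each $t$ is critical for at most one gadget, and $t=4$ is late for all of them. Unused coordinates are standard Gaussian and receive exact scores.

## Appendix B. A block carrying one bit

Put $\rho=C_2\ell^2/\sqrt m$, where $C_2\ge5120$ is sufficiently large.

**Lemma 6.** *For each $\tau\in[1,2]$ there is a law of $(\sigma,Y)$ on $\{\pm1\}\times\{\pm1\}^m$, with $\sigma$ uniform, that has the following properties. Let $\theta=tY+\sqrt tG$ and $\phi(\theta)=\mathbb E[\sigma\mid\theta]$.*

1. *If $t\le\tau-w$, then $\mathbb E\phi^2\le\delta$.*
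2. *If $\tau-w\le t\le4$ and $0<v<1$, then $\mathbb P(v\le|\phi|<1-\delta)\le\rho/v$.*
3. *If $\tau+w\le t\le4$, then $\mathbb P(|\phi|\ge1-\delta)\ge2/5$.*

**Proof.** Draw independent uniform codewords $c_1,\dots,c_M$, with $M$ as in Lemma 5. Let $\sigma$ be uniform. With probability $1/2$, let $Y$ be uniform and independent of $\sigma$; call this the background. Otherwise let $Y=\sigma c_a$ for a uniform index $a$.

For each of the $2M$ signed codewords $c=\pm c_a$, set $Z_c=e^{\iota(\theta,c)}/(2M)$. Define
$$S=\sum_cZ_c,\qquad V^2=\sum_cZ_c^2,\qquad D=\sum_a(Z_{c_a}-Z_{-c_a}).$$
Then $\theta$ has law $P_t=\frac12(1+S)\nu_t$, and $\phi=D/(1+S)$. Randomly changing the signs of the $c_a$ preserves $S$, $V$ and $P_t$. It turns $D$ into a Rademacher sum with variance at most $V^2$.

With $Z_*=e^{\iota_t}/(2M)$, a change of measure gives
$$\sum_c\mathbb E_{\nu_t}h(Z_c)=\mathbb E[h(Z_*)/Z_*]\qquad\text{for every }h\ge0.\tag{4}$$

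*Part 1.* At $t=\tau-w$, average over the codebook and apply (4) and Lemma 5:
$$\mathbb E\,\mathbb E_{P_t}\phi^2\le\mathbb E\,\mathbb E_{\nu_t}\frac{V^2}{1+S}\le\mathbb E\sum_c\mathbb E_{\nu_t}\min\{Z_c^2,Z_c\}=\mathbb E\min\{Z_*,1\}\le\frac\delta{10}.$$
So part 1 holds at this $t$ with probability at least $0.9$ over the codebook. It then holds at all smaller $t$ by Jensen's inequality, since those observations are obtained by adding noise.

*An exceptional set.* Let $K=\sqrt{2\ln(2/\delta)}$ and $R=8\delta^{-2}$, and define
$$B=\{|D|>KV\}\cup\{S\ge R,\ |\phi|<1-\delta\}.$$
This set of vectors $\theta$ does not depend on $t$. We claim that $\mathbb EP_t(B)\le3\delta$.

The first event contributes at most $\delta$, by Hoeffding's inequality. On the background, $S$ has mean one, so $S\ge R$ has probability at most $1/R$. On the code branch, write $S=Z_Y+S'$. The term of $S'$ belonging to $-Y$ has mean at most $1/(2M)$, because $\mathbb E\tanh(t+\sqrt tG_1)\ge0$. Every other term has mean $1/(2M)$. Hence $S'\le1/\delta$ except with probability $\delta$. If also $S\ge R$, then
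$$1-|\phi|\le\frac{1+2S'}{1+S}\le\delta .$$
This proves the claim.

Apply Markov's inequality on a grid of $[1/2,4]$ with spacing $m^{-2}$. With probability at least $0.9$, we have $P_t(B)\le1/m$ at all grid points. Comparing Gaussians conditionally on $Y$ gives $\operatorname{TV}(P_t,P_{t'})\le C\sqrt m\,|t-t'|$ on this interval. We can therefore fix a codebook that satisfies part 1 and
$$P_t(B)\le C/m\qquad\text{for all }t\in[1/2,4].\tag{5}$$

*Part 2.* For every $y>0$, (4) and Lemma 5 give
$$\nu_t(V\ge y)\le\sum_c\mathbb E_{\nu_t}\min\{1,Z_c^2/y^2\}=\frac1y\,\mathbb Ee^{-|\ln(Z_*/y)|}\le\frac{C}{y\sqrt m}.$$
Outside $B$, the event $v\le|\phi|<1-\delta$ implies $S<R$ and $V\ge v(1+S)/K$. The part of this event on which $2^j\le1+S<2^{j+1}$ has $P_t$-probability at most
$$2^j\,\nu_t(V\ge v2^j/K)\le\frac{CK}{v\sqrt m}.$$
There are $O(\ell)$ relevant values of $j$. Summing and adding (5) proves part 2.

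*Part 3.* On the code branch, Lemma 5 gives $Z_Y\ge R$ with probability at least $1-\delta^2$. Thus $|\phi|\ge1-\delta$ with probability at least $(1-\delta^2)/2-C/m\ge2/5$. ∎

## Appendix C. The parity gadget

Fix $k\ge2$ and $f\in(0,1/12]$ such that $\lambda:=\rho/f\le1/2$. Put
$$n=k\bigl\lceil80\ell\,(2/f)^k\bigr\rceil\le160k\ell\,(2/f)^k.\tag{6}$$

The gadget has $n$ blocks. Its secret is a partition of $[n]$ into groups $e$ of size $k$, together with a sign $b_e$ for each group. Draw $n$ independent pairs $(\sigma_i,Y_i)$ from Lemma 6, and condition on $\prod_{i\in e}\sigma_i=b_e$ for every $e$. The groups remain independent. Within a group, any $k-1$ blocks remain independent with their original laws.

Let $q_t^0$ be the noisy density without the conditioning. It does not depend on the secret. Write $\phi_i=\phi(\sqrt t\,x_i)$ and $\Phi_e=\prod_{i\in e}\phi_i$. The conditioning multiplies the prior by $\prod_e(1+b_e\prod_{i\in e}\sigma_i)$, so
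$$q_t=q_t^0\prod_e(1+b_e\Phi_e),\qquad\nabla\ln q_t=\nabla\ln q_t^0+\sum_eg_e,\qquad g_e=\nabla\ln(1+b_e\Phi_e).$$

Call block $i$ *dark* if $|\phi_i|<\lambda$, *decoded* if $|\phi_i|\ge1-\delta$, and *grey* otherwise. At a time that is not early, a point is *typical* if it passes three tests:

- **T1.** At most $6fn$ blocks are grey.
- **T2.** If $t$ is late, at least $n/3$ blocks are decoded.
- **T3.** No group consisting entirely of decoded blocks has $b_e\Phi_e<0$.

Only T3 depends on the secret. At early times and at points that are not typical, the estimate is $\nabla\ln q_t^0$. Otherwise it is
$$\nabla\ln q_t^0+\sum_{e\text{ not entirely dark}}g_e .$$

**Lemma 7 (accuracy).** *If $t$ is not early, a sample from $q_t$ is typical with probability at least $1-2n\delta$. For every secret and every $t$, the mean squared error of the estimate is at most*
$$16nm\bigl[(2f\lambda^2)^{k-1}+nm\delta\bigr].$$

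**Proof.** The numbers of grey and of decoded blocks are sums of $n/k$ independent variables in $[0,k]$. By Lemma 6, the first has mean at most $fn$. The Chernoff bound shows that T1 fails with probability at most $2^{-6fn/k}\le\delta$. Hoeffding's inequality shows that T2 fails with probability at most $e^{-2n/(225k)}\le\delta$. Where a group violates T3, its density ratio $1+b_e\Phi_e$ is at most $k\delta$. So T3 fails with probability at most $n\delta$. This proves the first claim.

At an early time, all blocks are dark except with probability $n\delta/\lambda^2\le nm\delta$. Hence, at every time and outside an event of probability $nm\delta$, the squared error is the sum of $\|g_e\|^2$ over entirely dark groups. By (1), we always have $\|g_e\|^2\le16km$. The exceptional event therefore contributes at most $16(nm)^2\delta$.

Next, $\nabla_{x_i}\phi_i=\sqrt t\operatorname{Cov}(\sigma_i,Y_i\mid x_i)$ has squared norm at most $4m$. On an entirely dark group, $1+b_e\Phi_e\ge1/2$, so
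$$\|g_e\|^2\le16m\sum_{i\in e}\ \prod_{j\in e\setminus\{i\}}\phi_j^2\,\mathbf 1\{|\phi_j|<\lambda\}.$$
The $k-1$ factors in each product are independent. If $t$ is not early, each has mean
$$\int_0^\lambda2v\,\mathbb P(v\le|\phi|<\lambda)\,dv\le2\rho\lambda=2f\lambda^2 .$$
If $t$ is early, the mean is at most $\delta\le2\rho\lambda$. Summing over groups completes the proof. ∎

**Lemma 8 (guessing fails).** *Let $U\subseteq[n]$ be partitioned uniformly into groups of size $k$, with independent uniform signs. Fix a point with more than $fn$ decoded blocks in $U$. It passes T3 with probability at most $\delta$.*

**Proof.** Repeatedly choose an unexposed decoded block of $U$, and expose its group and that group's sign. During the first $\lfloor fn/(2k)\rfloor$ steps, at least $fn/2$ decoded blocks remain unexposed. So, conditionally on the past, each new group is entirely decoded with probability at least $(f/2)^{k-1}$. Such a group violates T3 with probability $1/2$. The probability of no violation is at most
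$$\exp\Bigl(-\frac{fn}{4k}\cdot\frac{(f/2)^{k-1}}2\Bigr)=\exp\Bigl(-\frac{n(f/2)^k}{4k}\Bigr)\le\delta.\qquad∎$$

## Appendix D. The threshold gadget

Choose a prime $p\in[\delta^{-2},2\delta^{-2}]$ and set
$$n=\Bigl\lfloor\frac{\sqrt m}{C_3\ell}\Bigr\rfloor,\qquad g=\lceil30\ell\rceil,\qquad J=\Bigl\lfloor\frac n{16g}\Bigr\rfloor,\qquad r_j=4gj.$$
Since $m\ge C\ell^4$, we have $J\ge1$. Also $r_J\le n/4$ and, for large $C_3$, $(J+1)\ln p\le\sqrt m$.

For $j\in[J]$, let $\mathcal C_j\subset\mathbb F_p^n$ consist of the evaluations of polynomials of degree less than $r_j$ at $n$ distinct points. Its projection onto any $r_j$ coordinates is a bijection.

The gadget is generated as follows, with $M$ as in Lemma 5.

1. For each block $i\in[n]$ and index $a\in[M]$, independently draw a uniform codeword $c_{i,a}\in\{\pm1\}^m$ and a uniform label $\omega_i(a)=(\omega_i^1(a),\dots,\omega_i^J(a))\in\mathbb F_p^J$.
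2. Independently for each block, with probability $1/2$ choose a uniform index $a_i$ and put $(Y_i,z_i)=(c_{i,a_i},\omega_i(a_i))$. Otherwise the block is in the background, and $Y_i$ and $z_i$ are independent and uniform.
3. For each $j$, let $b_j$ be the coset of $\mathcal C_j$ containing $z^j=(z_i^j)_{i\le n}$. The $j$th *key* is $K_j=(\omega^j,b_j)$.

The codewords are public, and every conditional law below is also conditioned on them. The gadget's distribution is the law of $Y$ given all the keys. Unless stated otherwise, probabilities in this appendix average over the whole experiment, including $x=\sqrt tY+G$.

Let $q_t^{(j)}$ be the density of $x$ given $K_{\le j}$. Say that $(t,x)$ *verifies* key $j$ if
$$q_t^{(j)}(x)\ge\delta^{-1}q_t^{(j-1)}(x).$$
Since $\mathbb E[q_t^{(j)}(x)\mid K_{<j}]=q_t^{(j-1)}(x)$, Markov's inequality gives, for every fixed $(t,x)$,
$$\mathbb P\bigl((t,x)\text{ verifies key }j\mid K_{<j}\bigr)\le\delta.\tag{7}$$

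Put $Z_{i,a}=e^{\iota(\sqrt t\,x_i,\,c_{i,a})}/M$. Let $H_i=-\log_pZ_{i,a_i}$, with $H_i=\infty$ for background blocks, and let
$$N(h)=\#\{i:H_i\le h\}.$$
Roughly, $N(h)$ counts the blocks that can be decoded once $h$ digits of their labels are known.

**Lemma 9 (readable keys).** *Fix $t$. Except with probability $n\delta$, the following holds for every $j$: if $N(h-2)>r_h$ for all $1\le h\le j$, then $(t,x)$ verifies key $j$.*

**Proof.** Consider a decoder that works in stages. At the start of stage $j$, it has guesses for $z^1,\dots,z^{j-1}$. A *candidate* in block $i$ is an index $a$ whose first $j-1$ digits match these guesses and which satisfies $Z_{i,a}\ge p^{2-j}$.

By a fixed rule, the decoder selects one candidate in each of $r_j+1$ blocks. It then looks for a vector in $b_j$ that agrees with their $j$th digits, and takes this vector as its guess for $z^j$. It fails if there are too few blocks with candidates, or if there is no such vector. Let $A_j$ be the event that it completes stage $j$.

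An index other than the true one has a codeword and a label independent of $(x_i,z_i)$. By Markov's inequality, the probability that some such index in block $i$ matches the true first $j-1$ digits and has $Z_{i,a}\ge p^{2-j}$ is at most $p^{1-j}p^{j-2}=1/p$. So, outside an event of probability $nJ/p$, this happens for no $i$ and $j$. By induction on the stage, the hypothesis of the lemma then implies $A_j$.

Now run the decoder on a fresh point $x'\sim q_t^{(j-1)}$, conditionally independent of the original experiment given $K_{<j}$. Its candidates at stage $j$ depend only on $x'$ and $K_{<j}$. Given $K_{<j}$ and $z^{<j}$, the background has weight $p^{1-j}$ and each matching index has weight $1/M$. Hence
$$\mathbb P(a_i=a\mid K_{<j})\le p^{j-1}/M .$$
So the probability that some selected candidate equals the corresponding $a_i$ is at most $np^J/M\le1/p$. If none does, their $j$th digits are uniform and independent of $b_j$, and they agree with a vector of $b_j$ with probability $1/p$. Thus $A_j$ has probability at most $2/p$ for $x'$.

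Where key $j$ is not verified, $q_t^{(j)}\le\delta^{-1}q_t^{(j-1)}$. For the original $x$, it follows that
$$\mathbb P(A_j\text{ holds and key $j$ is not verified})\le\frac2{\delta p}\le2\delta .$$
The total failure probability is at most $nJ/p+2J\delta\le n\delta$. ∎

**Lemma 10 (unreadable keys).** *For $0\le j\le J$, let $\mathcal G_j$ be the event that $N(h+1)\le r_h$ for all $j<h\le J$. For every event $E$ determined by the codewords, $x$ and $K_{\le j}$,*
$$\mathbb E\bigl[\|\nabla\ln q_t^{(J)}(x)-\nabla\ln q_t^{(j)}(x)\|^2\,\mathbf 1_E\bigr]\le32nm\,\bigl(n\delta+\mathbb P(E\setminus\mathcal G_j)\bigr).$$

**Proof.** A *state* $y$ specifies $Y$, the set of background blocks, and the indices of the other blocks. Let $\mathbb E_0$ denote expectation when the labels and cosets in $K_{>j}$ are all independent and uniform. Given the state, the true law of $K_{>j}$ has density
$$F(y)=\prod_{h>j}p^{\,n-r_h}\,\mathbb P(z^h\in b_h)$$
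with respect to this reference law. Here the probability is only over the digits of background blocks. In particular, $\mathbb E_0F(y)=1$.

For two states $y,y'$, let $B$ be the set of blocks in which they use the same index. The difference of their $h$th digit vectors vanishes on $B$ and is uniform elsewhere. Exactly $p^{(r_h-|B|)_+}$ words of $\mathcal C_h$ vanish on $B$. Therefore
$$\kappa(y,y'):=\mathbb E_0F(y)F(y')=\prod_{h>j}p^{(|B|-r_h)_+}\ge1 .$$

Let $\pi$ be the law of the state given $x$, $K_{\le j}$ and $z^{\le j}$. The cosets $b_{\le j}$ are functions of $z^{\le j}$, so $\pi$ is a product over blocks. Comparison with the background gives $\pi(a_i=a)\le p^jZ_{i,a}$.

Fix $y\in\mathcal G_j$ and put $n_i=\#\{h\in(j,J]:H_i>h+1\}$. By the definition of $\mathcal G_j$,
$$(|B|-r_h)_+\le\#\{i\in B:H_i>h+1\},$$
and so $\kappa(y,y')\le\prod_{i\in B}p^{n_i}$. Draw $y'\sim\pi$. The events $i\in B$ are independent. If $n_i\ge1$, then $H_i>j+n_i+1$, so $i\in B$ has probability at most $p^{-n_i-1}$. Consequently
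$$\mathbb E_{y'\sim\pi}\,\kappa(y,y')-1\le(1+1/p)^n-1\le2n\delta^2 .$$

Let $\chi$ be any function of the state with $|\chi|\le1$. The last display bounds the $\mathbb E_0$-variance of $\pi(\chi\mathbf 1_{\mathcal G_j}F)$. Using only the first moment on the complement of $\mathcal G_j$, we obtain
$$\mathbb E_0|\pi(\chi F)-\pi(\chi)|\le\sqrt{2n}\,\delta+2\pi(\mathcal G_j^c).$$
Averaging over $z^{\le j}$ gives the same inequality for $\bar\pi$, the law of the state given only $x$ and $K_{\le j}$.

Given $x$ and $K_{\le j}$, the true density of $K_{>j}$ is $\bar\pi(F)$. The posterior mean of $\chi$ given all keys is $\bar\pi(\chi F)/\bar\pi(F)$. Its expected distance from $\bar\pi(\chi)$ is therefore
$$\mathbb E_0|\bar\pi(\chi F)-\bar\pi(\chi)\bar\pi(F)|\le2\sqrt{2n}\,\delta+4\bar\pi(\mathcal G_j^c).$$
This distance is at most $2$, so its square is at most twice its value. Apply the bound to the $nm$ coordinates of $Y$, use (1) with $t\le4$, and integrate over $E$. ∎

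Define $j(t,x)=0$ at early times. At other times, let $j(t,x)$ be the first key that $(t,x)$ does not verify, or $J$ if it verifies all of them. The gadget's estimate at $(t,x)$ is $\nabla\ln q_t^{(j)}(x)$ with $j=j(t,x)$.

**Lemma 11 (accuracy).** *For each $t$, this estimate has mean squared error at most $100n^3m\delta$, averaged over the gadget. At a late time, $(t,x)$ verifies every key with probability at least $1-2n\delta$.*

**Proof.** At an early time, Lemma 5 gives $N(J+1)=0$ except with probability $n\delta^2$. Apply Lemma 10 with $j=0$.

At other times, the $H_i$ are independent, and each falls in a given unit interval with probability at most $C\ln p/\sqrt m$. For large $C_3$, this is at most $1/n$. Thus $N(h+1)-N(h)>g$ has probability at most $1/(g+1)!\le\delta$. Except with probability $n\delta$, we therefore have
$$N(h+1)-N(h)\le g\qquad\text{for all integers }-1\le h\le J.\tag{8}$$

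Suppose (8) holds and $\mathcal G_j$ fails, say $N(h'+1)>r_{h'}$ with $h'>j$. Then, for every $1\le h\le j$,
$$N(h-2)>r_{h'}-g(h'-h+3)=r_h+3g(h'-h-1)\ge r_h .$$
By Lemma 9, key $j$ is then verified, outside a further event of probability $n\delta$. So for $j<J$, the event $E_j=\{j(t,x)=j\}$ satisfies $\mathbb P(E_j\setminus\mathcal G_j)\le2n\delta$. This event is determined by the codewords, $x$ and $K_{\le j}$. Summing Lemma 10 over $j<J$ proves the error bound, since there is no error when $j(t,x)=J$.

At a late time, Lemma 5 gives $\mathbb P(H_i\le-1)\ge0.49$. Since $n\ge480\ell$, Hoeffding's inequality gives $N(-1)>n/4\ge r_J$ except with probability $\delta$. Lemma 9 now proves the last claim. ∎

## Appendix E. End-to-end analysis

### E.1 Proof of Theorem 2

**Parameters.** The hypothesis implies $k\le\ell$ and $\sqrt L\ge C\ell^3$. Set
$$m=\Bigl\lfloor\frac L{4k}\Bigr\rfloor,\qquad\frac1f=\min\Bigl\{\frac12(d/L^2)^{1/k},\ \frac1{2\rho}(\varepsilon/L)^{1/(k-1)}\Bigr\}.$$
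Then $m\ge L/(8\ell)$, and
$$\frac1f\ge\frac{\Gamma}{6C_2\ell^{5/2}}\ge12,\qquad2\lambda\le(\varepsilon/L)^{1/(k-1)}\le1.\tag{9}$$

Take the product of $W$ parity gadgets, and concatenate their estimates. By (3), (6) and $160k\ell\le\sqrt m$, the number of coordinates used is
$$Wnm\le160k\ell\,m^{3/2}(2/f)^k\le L^2(2/f)^k\le d .$$
Assumptions 1 and 2 follow from (2) with $D=km$.

By Lemma 7, the mean squared score error at every time is at most
$$2560\,k\ell\,m^{3/2}\,\frac2f\,(2\lambda)^{2(k-1)}+16d^2\delta .$$
We have $2/f\le1/\rho=\sqrt m/(C_2\ell^2)$. By (9), the first term is at most $(2560/C_2)\,m^2(\varepsilon/L)^2\le\varepsilon^2/2$. The second term is also at most $\varepsilon^2/2$. So Assumption 3 holds for every choice of secrets.

**A simulated oracle.** Draw the secrets independently and uniformly. Consider a sampler making $Q<W/(28kf)$ queries, and note that $Q\le d$. For each gadget, the simulation maintains a set of exposed groups, initially empty. It handles that gadget's part of a query as follows.

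1. If the time is early, or T1 or T2 fails, return $\nabla\ln q_t^0$.
2. Otherwise, if more than $fn$ unexposed blocks are decoded, return $\nabla\ln q_t^0$.
3. Otherwise, expose the group and sign of every block that is not dark. These determine T3 and the true estimate. Return that estimate.

The simulation learns about the secrets only by exposing the groups of specified blocks. Conditionally on its history, the remaining partitions and signs are therefore uniform.

The simulated reply can differ from the true estimate only in case 2, and only if the point passes T3. By Lemma 8, this has conditional probability at most $\delta$. Hence the simulated and real runs agree except with probability $QW\delta$.

**Progress.** Case 3 exposes at most $k(6fn+fn)=7kfn$ new blocks. It never occurs at an early time. While fewer than $n/4$ blocks are exposed, it cannot occur at a late time either. Indeed, T2 would then force more than $n/3-n/4\ge fn$ unexposed blocks to be decoded.

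Each query is critical for at most one gadget. So some gadget receives fewer than $1/(28kf)$ critical queries. By induction over the queries, fewer than $n/4$ of its blocks are exposed at the end.

**The output.** Let $\mathcal A$ be the set of points that are typical for all gadgets at $t=4$. If the simulated output passes T2 in the gadget just found, it has more than $fn$ unexposed decoded blocks there. That gadget can be chosen from the history, so Lemma 8 shows that the output lies in $\mathcal A$ with probability at most $\delta$.

Consequently there is a choice of secrets for which the real output lies in $\mathcal A$ with probability at most $(QW+1)\delta$. On the other hand, Lemma 7 gives $q_\star(\mathcal A)\ge1-2Wn\delta$. The total variation error exceeds $0.99$.

By (3), (9) and $k\le\ell$, we conclude that
$$\mathsf Q(d,L,\varepsilon)\ge\frac W{28kf}\ge\frac{\sqrt L\,\Gamma}{C\ell^5}.\qquad∎$$

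### E.2 Proof of Theorem 3

Put $m=\lfloor\min\{L^{2/3},\sqrt d\}\rfloor$. We may assume $m\ge C\ell^4$, since otherwise the claim is trivial after enlarging the constant. Take the product of $W$ independent threshold gadgets. It uses $Wnm\le m^2\le d$ coordinates, and $4nm\le m^{3/2}\le L$. Assumptions 1 and 2 follow from (2).

**The estimate.** Suppose that some gadget for which $t$ is late has a key that the query does not verify. In this case, return $-x$. Otherwise concatenate the estimates of Appendix D. By Lemma 11 and (1), the mean squared error at each fixed $t$, averaged over the instance, is at most
$$100Wn^3m\delta+4d\cdot2Wn\delta\le110d^2\delta .$$

To obtain accuracy at all times simultaneously, round $\sqrt t$ upward to a grid of $(0,2]$ and use the estimate at the rounded time. Choose the grid to contain $2$, to have spacing $\eta\le e^{-5\ell}$, and to have at most $3e^{5\ell}$ points. By Markov's inequality, the squared error is at most $\varepsilon^2/4$ at all grid points, with probability at least $1-1/d$ over the instance.

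Rounding changes $q_t$ by at most $\eta\sqrt d$ in total variation. By (1), it changes the true score at $x$ by at most $\eta(\sqrt d+2d\|x\|)$. The estimate and the true score always differ by at most $4\sqrt d$. On the event above, the squared error at every time is therefore at most
$$\varepsilon^2/2+32d^{3/2}\eta+Cd^3\eta^2\le\varepsilon^2 .$$
So Assumption 3 holds with probability at least $1-1/d$.

**One key per round.** Order the $WJ$ keys first by the center of their gadget and then by $j$. Consider a sampler with fewer than $WJ$ rounds. Simulate round $r$ by answering as though no query verifies the $r$th key.

These answers depend only on the first $r$ keys. To see this, let the $r$th key be key $j$ of some gadget. If the query time is late for that gadget, the answer is $-x$. Otherwise the time is early for all subsequent gadgets, so their keys are not used. The gadget itself uses only its first $j$ keys, and the keys of all preceding gadgets are among the first $r$.

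Thus the simulated queries of round $r$ depend only on the first $r-1$ keys, the codewords and the sampler's randomness. By (7), each verifies the $r$th key with probability at most $\delta$. The simulated and real runs agree except with probability $d\,e^{10\ell}\delta$.

**The output.** Let $\mathcal A$ be the set of points that verify the last key at $t=4$. The simulated output is computed without that key, so by (7) it lies in $\mathcal A$ with probability at most $\delta$. Lemma 11 gives $\mathbb E\,q_\star(\mathcal A)\ge1-2n\delta$.

The expected total variation error of the real sampler is therefore at least $1-1/d$. It exceeds $0.99$ with probability at least $1-100/d$. Some such instance also satisfies Assumption 3, so
$$\mathsf R(d,L,\varepsilon)\ge WJ\ge\frac m{C\ell^{5/2}},$$
which implies the stated bound. ∎

### E.3 Proof of Corollary 4

For part 1, let $\Lambda=\ln(L/\varepsilon)$, $k=1+\lceil\Lambda\rceil$ and $d_0=\lceil L^{2+k/2}\rceil$. In dimension $d_0$, we have $\Gamma\ge\sqrt L/e$ and $\ell=O(\Lambda^2)$. If $L<C\Lambda^{12}$, the claim is trivial. Otherwise Theorem 2 applies and gives $\mathsf Q(d_0,L,\varepsilon)\ge L/(C\Lambda^{10})$. Monotonicity in $d$ completes the proof.

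For part 2, the exponent $2/3$ follows from Theorem 3 with $a=4/3$. For the other exponent, fix $k$ and put $a=k/(2+2\beta)$. Then $\ell=O(\ln L)$, and as $L\to\infty$,
$$\log_L\Gamma\longrightarrow\min\Bigl\{\frac{a-2}k,\ \frac12-\frac{1+A+\beta a}{k-1}\Bigr\}.$$
Both terms tend to $1/(2+2\beta)$ as $k\to\infty$. Choose $k$ large and apply Theorem 2, noting that $\frac12+\frac1{2+2\beta}=1-\frac\beta{2+2\beta}$. ∎

## References

- [AGR24] N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. STOC, 2024.
- [CCC+26] F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
- [CCDR26] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- [CCL+23a] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. ICLR, 2023.
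- [CCL+23b] S. Chen, S. Chewi, H. Lee, Y. Li, J. Lu, A. Salim. The probability flow ODE is provably fast. arXiv:2305.11798.
- [CCoL25] S. Chen, K. Cong, J. Li. Optimal inference schedules for masked diffusion models. Preprint, 2025.
- [GCC24] S. Gupta, L. Cai, S. Chen. Faster diffusion sampling with randomized midpoints: sequential and parallel. arXiv:2406.00924.
- [GSV05] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inform. Theory, 2005.
- [JL24] Y. Jiao, G. Li. Instance-dependent convergence theory for diffusion models. Preprint, 2024.
- [KUW88] R. M. Karp, E. Upfal, A. Wigderson. The complexity of parallel search. J. Comput. System Sci., 1988.
- [KW26] Y. Kou, Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166.
- [OAI26] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
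- [Sha79] A. Shamir. How to share a secret. Commun. ACM, 1979.
- [WZ26] S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
- [XP26] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
- [ZHH+25] M. S. Zhang, S. Huan, J. Huang, N. M. Boffi, S. Chen, S. Chewi. Sublinear iterations can suffice even for DDPMs. arXiv:2511.04844.
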